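# The Exact Ridge Threshold for Breaking the Deadly Triad with a Target Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy learning, function approximation, and bootstrapping can together destabilize reinforcement learning, a combination known as the deadly triad. Zhang, Yao, and Whiteson (2021) showed that a target network and a sufficiently strong ridge penalty make linear $Q$-learning converge, and asked how weak the penalty can be. We determine the threshold. For discount factor $\gamma$, features of norm at most $L$, and a fixed behavior policy, it is $\gamma^2L^2/8$. Above this weight, their algorithm converges almost surely to its set of fixed points in every problem. Below it, the algorithm can fail even when the fixed point is unique. The threshold is half of the best previously known sufficient weight, which no contraction argument can lower. Our analysis covers policy evaluation and control, with discounted or average rewards. It extends to changing behavior policies under an explicit condition, and gives convergence to a single point for almost every reward function.

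## 1. Introduction

A reinforcement learning algorithm that bootstraps from an approximate value function on off-policy data can diverge. This is the deadly triad (Sutton & Barto, 2018), and linear $Q$-learning is its standard example (Baird, 1995). A common remedy is to bootstrap from a *target network*, a slowly updated copy of the weights (Mnih et al., 2015).

Zhang, Yao, and Whiteson (2021), henceforth ZYW, proved that a target network combined with ridge regularization makes linear $Q$-learning converge, even under a changing behavior policy. Their theorem requires the ridge weight $\eta$ to be large relative to the features, and they left open how small $\eta$ can be in general. The question matters because the penalty biases the solution (Manek & Kolter, 2022). The best general sufficient weight that we know of is $\gamma^2L^2/4$, where $L$ bounds the feature norms. It appears in Gallici et al. (2025), for a fixed sampling distribution.

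Both analyses show that the expected update shrinks distances, which can be false below $\gamma^2L^2/4$. In this paper, we observe that bootstrapping obeys a stronger bound than these analyses use. The Frobenius norm of its Jacobian is controlled, and not only the spectral norm. Bootstrapping therefore cannot stretch two directions as much as it can stretch one. Down to $\eta=\gamma^2L^2/8$, the dynamics of the target network still shrink *areas*, and this is enough for convergence.

We make two contributions. First, we prove that the $Q$-learning algorithm of ZYW converges whenever
$$\frac{\gamma L}{\sqrt{8\eta}}+\kappa<1,$$
where the explicit quantity $\kappa$ measures the effect of changes in the behavior policy and is zero for a fixed one. This contains their $Q$-learning theorem and covers problems with several fixed points. It also gives a rate for the fixed-point residual and a condition under which all projections can be removed. Second, we show that the constant $1/8$ is optimal for evaluation and control, with discounted and with average rewards.

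## 2. Background

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The sum of the two largest singular values of a matrix $A$ is a norm, denoted $\|A\|_{(2)}$. For a scalar it is the absolute value. It satisfies
$$\|A\|_{(2)}\le\min\{2\|A\|,\sqrt2\|A\|_F\},\qquad u_1^\top Av_1+u_2^\top Av_2\le\|A\|_{(2)} \tag{1}$$
for all orthonormal pairs $(u_1,u_2)$ and $(v_1,v_2)$. The closed ball of radius $c$ about the origin is $B(c)$. We fix $R\in(0,\infty]$ and let $\Gamma$ be the projection onto $B(R)$.

We consider a Markov decision process (MDP) with finite state and action spaces $\mathcal S$ and $\mathcal A$. Its transition probabilities $p(s'|s,a)$ form a matrix $P\in\mathbb R^{|\mathcal S||\mathcal A|\times|\mathcal S|}$, and its rewards satisfy $|r(s,a)|\le r_{\max}$. The features $x(s,a)\in\mathbb R^K$ are the rows of a matrix $X$, which need not have full rank. Let $L\doteq\max_{s,a}\|x(s,a)\|$, so that $L\le\|X\|$. In the *discounted* setting, $\gamma\in[0,1)$. In the *average-reward* setting, we put $\gamma=1$.

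**Policy Evaluation and Control.** The two problems differ in the value used for bootstrapping. For evaluating a policy $\pi$ and for control, it is respectively
$$v_\theta(s)\doteq\sum_a\pi(a|s)x(s,a)^\top\theta,\qquad v_\theta(s)\doteq\max_a x(s,a)^\top\theta .$$
In both cases, $v_\theta(s)$ is positively homogeneous and $L$-Lipschitz in $\theta$. Actions are drawn from a behavior policy $\mu_\theta$.

**Assumption 2.1.** The probabilities $\mu_\theta(a|s)$ are Lipschitz in $\theta$. Each $\mu_\theta$ induces an irreducible chain on $\mathcal S\times\mathcal A$, and the stationary distributions satisfy $\|d_\theta-d_{\theta'}\|_1\le\ell\|\theta-\theta'\|$.

A fixed behavior policy has $\ell=0$. The assumptions of ZYW imply Assumption 2.1, with $\ell$ bounded as the features are scaled down (see their Appendix C).

**Fixed Points.** Let $D_\theta\doteq\operatorname{diag}(d_\theta)$. Put $X_\theta\doteq X$ in the discounted setting and $X_\theta\doteq X-\mathbf 1d_\theta^\top X$ in the average-reward setting. For $\eta>0$, ridge regression on the bootstrapped targets gives
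$$w^*(\theta)\doteq(X_\theta^\top D_\theta X_\theta+\eta I)^{-1}X_\theta^\top D_\theta(r+\gamma Pv_\theta). \tag{2}$$
The solutions of $w=w^*(w)$ are the *regularized TD fixed points* of ZYW. An algorithm that projects its target has the fixed points
$$\mathcal W\doteq\{w: w=w^*(\Gamma(w))\}.$$
The points of $\mathcal W$ in $B(R)$ are exactly the regularized TD fixed points in $B(R)$. By homogeneity, a point $w\in\mathcal W$ outside $B(R)$ solves the regularized TD equation for the behavior policy $\mu_{\Gamma(w)}$, with $\gamma$ reduced to $\gamma R/\|w\|$.

## 3. Analysis of the Target Network

Given a main network $w_t$, we update the target network by
$$\theta_{t+1}\doteq\theta_t+\beta_t g_t,\qquad g_t\doteq\Gamma(w_t)-\theta_t. \tag{3}$$
ZYW also project the result onto a larger ball. By convexity, that projection is the identity once $\beta_t\le1$. Thus (3) is their update after finitely many steps, with $R$ equal to their $R_{B_2}$.

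In this section, $w^*$ is a general map and $\{w_t\}$ is a general sequence. Write
$$\Phi\doteq\Gamma\circ w^*,\qquad F(\theta)\doteq\Phi(\theta)-\theta,\qquad \epsilon_t\doteq w_t-w^*(\theta_t).$$

**Assumption 3.1.** $\beta_t>0$, $\beta_t\to0$, and $\sum_t\beta_t=\infty$.

**Assumption 3.2.** For some $c\in(0,\infty)$, $\Phi$ maps $B(c)$ into itself, and $\theta_t,\Gamma(w_t)\in B(c)$ for all large $t$.

**Assumption 3.3.** $w^*$ is Lipschitz on $B(c)$, and $\|\nabla w^*\|_{(2)}\le2\rho$ almost everywhere in $B(c)$ for some $\rho<1$.

**Theorem 1.** *Under Assumptions 3.1–3.3, let $M\doteq1/(1-\rho)$.*

*(a) For all sufficiently large $m$ and all $n\ge m$,*
$$\sum_{t=m}^n\beta_t\|g_t\|^2\le8c^2M+2M^2\sum_{t=m}^n\beta_t\|\epsilon_t\|^2 .$$

*(b) Suppose that $\epsilon_t\to0$. If $\sum_t\beta_t\|\epsilon_t\|^2<\infty$, or if $\Phi$ has countably many fixed points in $B(c)$, then $F(\theta_t)\to0$. In the latter case, $\theta_t$ converges to one of them.*

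The proof is in Section A.1. Every contraction satisfies Assumption 3.3, so part (b) contains Theorem 1 of ZYW. The assumption also permits $w^*$ to stretch one direction by almost a factor of two, and this direction may vary with $\theta$.

Under Assumption 3.3, the flow of $\dot\theta=F(\theta)$ shrinks areas. That such flows converge is a classical principle (Smith, 1986; Li & Muldowney, 1995). Theorem 1 serves here as a tool: it puts that principle in a form that tolerates a nonsmooth map, discrete steps, and tracking errors.

In the applications, the main network has learning rates $\alpha_t$ and moves faster than the target network.

**Assumption 3.4.** The learning rates are deterministic. The sequence $\alpha_t>0$ is nonincreasing, $\sum_t\alpha_t^2<\infty$, and $\beta_t/\alpha_t\to0$.

The learning rate assumptions of ZYW imply Assumptions 3.1 and 3.4.

## 4. Application to Off-Policy Policy Evaluation

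We state the algorithms for general $v_\theta$ and $\mu_\theta$, so that Section 5 can reuse them. The initial weights are arbitrary. At time $t$, the agent executes $A_t$, observes $S_{t+1}$, and draws $A_{t+1}\sim\mu_{\theta_t}(\cdot|S_{t+1})$. Let $x_t\doteq x(S_t,A_t)$ and $r_t\doteq r(S_t,A_t)$.

**Discounted Setting.** We use the algorithm of ZYW.

> **Algorithm 1.** For $t=0,1,\dots$:
>
> $\delta_t\doteq r_t+\gamma v_{\theta_t}(S_{t+1})-x_t^\top w_t$
>
> $w_{t+1}\doteq w_t+\alpha_t(\delta_tx_t-\eta w_t)$
>
> Update $\theta_t$ by (3).

**Average-reward Setting.** We update the reward rate $\bar r_t$ with the TD error, as in Wan et al. (2021). Unlike ZYW, we keep no target copy of $\bar r_t$. The regularized TD fixed points are the same as theirs.

> **Algorithm 2.** For $t=0,1,\dots$:
>
> $\delta_t\doteq r_t-\bar r_t+v_{\theta_t}(S_{t+1})-x_t^\top w_t$
>
> $w_{t+1}\doteq w_t+\alpha_t(\delta_tx_t-\eta w_t)$, and $\bar r_{t+1}\doteq\bar r_t+\alpha_t\delta_t$
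>
> Update $\theta_t$ by (3).

We say that an algorithm *converges to* $\mathcal W$ if, almost surely, its iterates are bounded and
$$w_t-w^*(\theta_t)\to0,\qquad\theta_t-\Gamma(w_t)\to0,\qquad\sum_t\beta_t\|F(\theta_t)\|^2<\infty. \tag{4}$$
Since the increments of $w_t$ vanish, its limit points then form a connected subset of $\mathcal W$. In particular, **if $\mathcal W$ is finite, then $w_t$ and $\theta_t$ converge almost surely.** The last part of (4) gives the almost sure rate $\min_{t<n}\|F(\theta_t)\|^2=O(1/\sum_{t<n}\beta_t)$.

For a fixed behavior policy, let $A_\pi\doteq X_\theta^\top D_\theta(I-\gamma P_\pi)X$, where $P_\pi$ is the state-action transition matrix of $\pi$. This matrix does not depend on $\theta$.

**Theorem 2.** *Consider policy evaluation with a fixed behavior policy and $R<\infty$. Under Assumptions 2.1, 3.1, and 3.4, if*
$$\eta>\gamma^2L^2/8,$$
*then Algorithms 1 and 2 converge to $\mathcal W$ in their respective settings. If $A_\pi+\eta I$ is also invertible, then $\mathcal W$ is finite.*

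The proof is in Section A.2. For comparison, Theorem 2 of ZYW requires $\eta>\gamma^2\|X\|^2\|P_\pi\|_{D_\mu}^2/4$, where $\|P_\pi\|_{D_\mu}\ge1$ is the operator norm weighted by the stationary distribution. This is at least twice our threshold. The ratio can be arbitrarily large, since our threshold depends neither on the number of states nor on the mismatch between the policies.

## 5. Application to Off-Policy Control

We now take $v_\theta$ to be the greedy value and let the behavior policy change. Algorithm 1 is then $Q$-learning with a Target Network, Algorithm 3 of ZYW. Define
$$R_*\doteq\frac{r_{\max}}{2\sqrt\eta-\gamma L}\ \text{ if }2\sqrt\eta>\gamma L,\qquad R_*\doteq\infty\ \text{ otherwise},$$
$$\bar R\doteq\min\{R,R_*\},\qquad \kappa(c)\doteq C_\star\frac{\ell L}{\eta}(r_{\max}+\gamma Lc)\Big(1+\frac{L}{2\sqrt\eta}\Big).$$
Here $C_\star=1$ in the discounted setting and $C_\star=4$ in the average-reward setting.

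**Assumption 5.1.** Either $R<\infty$, or the setting is discounted and $\eta>\gamma^2L^2/4$.

**Theorem 3.** *Under Assumptions 2.1, 3.1, 3.4, and 5.1, if*
$$\frac{\gamma L}{\sqrt{8\eta}}+\kappa(\bar R)<1, \tag{5}$$
*then Algorithms 1 and 2 converge to $\mathcal W$ in their respective settings. Moreover:*

*(a) For given transitions, features, and map $\theta\mapsto\mu_\theta$, the set $\mathcal W$ is finite for Lebesgue-almost every reward function.*

*(b) For a fixed behavior policy, (5) is the condition $\eta>\gamma^2L^2/8$. For all but finitely many such $\eta$, the set $\mathcal W$ is finite for every reward function.*

*(c) If $\gamma L/(2\sqrt\eta)+\kappa(\bar R)<1$, then $\mathcal W$ is a single point.*

The proof is in Section A.2.

**Discounted Setting.** Theorem 3 contains Theorem 4 of ZYW. Indeed, the condition in (c) holds when $\|X\|$ is small enough. Also, (2) gives $\|w^*(\theta)\|\le L(r_{\max}+\gamma L\|\theta\|)/\eta$. For small $\|X\|$, this is less than $R$ on any given ball containing $B(R)$. The limit is then the unique regularized TD fixed point in that ball.

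The bound that ZYW require on $\|X\|$ tends to zero as the projection radius grows. In (5), the radius stops mattering once it exceeds $R_*$, and the projection can be dropped.

**Corollary 1.** *Let $\gamma\in[1/2,1)$. Under Assumptions 2.1, 3.1, and 3.4, suppose that*
$$\eta>\gamma^2L^2/4+21\,\ell Lr_{\max}.$$
*Then for every $R\ge R_*$, including $R=\infty$, Algorithm 1 converges to $\mathcal W$, and $\mathcal W$ is the set of all regularized TD fixed points.*

The proof is in Section A.3. This corollary is also beyond the reach of contraction: Theorem 4(d) gives problems that satisfy its hypotheses and have a continuum of regularized TD fixed points.

**Average-reward Setting.** Theorem 6 of ZYW requires both small features and a behavior policy with a small Lipschitz constant. For Algorithm 2, every finite $\ell$ is allowed, since (5) holds for all large $\eta$. The proof also shows that $\bar r_t-d_{\theta_t}^\top(r+Pv_{\theta_t}-Xw_t)\to0$ almost surely.

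## 6. Counterexamples

We say that an algorithm *fails* on a problem if there are initial weights and a constant $\delta>0$ with the following property. Take any learning rates satisfying Assumptions 3.1 and 3.4, and run the algorithm with the shifted rates $(\alpha_{t+T},\beta_{t+T})$, which also satisfy them. Then, with probability tending to one as $T\to\infty$, the sequence $\theta_t$ has no limit and stays at distance at least $\delta$ from every fixed point of $\Phi$.

**Theorem 4.** *Fix $L>0$. There are problems satisfying Assumption 2.1, with features of full column rank, that have the following properties.*

*(a) Let $0<\eta<\gamma^2L^2/8$ and $R<\infty$. For evaluation and for control, in either reward setting, there is a problem with $K=3$ and a fixed behavior policy on which the algorithm fails, although $\mathcal W$ consists of one regularized TD fixed point.*

*The remaining parts concern discounted control.*

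*(b) Let $0<\eta<\gamma^2L^2/4$ and $R<\infty$. There is a problem with a fixed behavior policy and no regularized TD fixed point. With its rewards set to zero, $\Phi$ has at least two fixed points.*

*(c) Let $\ell Lr_{\max}>2\eta+L^2$ and let Assumption 5.1 hold. There is a problem with these constants on which Algorithm 1 fails.*

*(d) Let $L=r_{\max}=1$, $\gamma\in[1/2,1)$, and $\eta=\gamma^2/4+\xi$. As $\xi\downarrow0$, there are problems with $\ell=O(\xi^2)$ whose regularized TD fixed points include an interval.*

The constructions are in Section D. Part (a) shows that $\gamma^2L^2/8$ is the exact threshold in Theorem 2 and Theorem 3(b).

Part (b) shows that below $\gamma^2L^2/4$, the map $\Phi$ need not be a contraction in any metric. It also shows that in this range the limit must be described by $\mathcal W$, and that the constant $1/4$ in Corollary 1 is optimal.

Part (c) shows that the term $\kappa$ is needed. As $\eta/L^2\to\infty$, condition (5) becomes $\ell Lr_{\max}<(1-o(1))\eta$ in the discounted setting. It is therefore optimal up to a factor of $2+o(1)$ in that regime.

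Part (d) shows that guaranteeing a unique fixed point requires an excess ridge weight of order at least $\sqrt\ell$ as $\ell\to0$. By Corollary 1, an excess of order $\ell$ suffices for convergence to $\mathcal W$.

## 7. Discussion and Related Work

The worst case has two thresholds. For a fixed behavior policy, a unique regularized TD fixed point is guaranteed above $\gamma^2L^2/4$, while convergence to $\mathcal W$ is guaranteed above $\gamma^2L^2/8$. One unstable direction can destroy uniqueness, but sustained oscillation takes two, and they must share the Frobenius bound in Lemma 4.

The closest work is ZYW, from which we take the algorithm and the bound $1/(2\sqrt\eta)$ on the ridge regression operator. Gallici et al. (2025) obtain the weight $(\gamma L/2)^2$ for the last layer of a normalized network, without a target network, by making the Jacobian negative definite. Lim & Lee (2024) and Yang et al. (2026) analyze regularized $Q$-learning under a fixed behavior policy, using conditions such as contraction in the maximum norm. Lee & Lim (2026) and Lee (2026) give spectral conditions based on switched linear systems. Such conditions depend on the individual problem and can hold for weights below our threshold. By Theorem 4(b), however, no guarantee of convergence to a regularized TD fixed point can cover all problems below $\gamma^2L^2/4$. Without a ridge penalty, Chen et al. (2023), Meyn (2024), and Liu et al. (2025) prove error bounds or boundedness, rather than convergence to fixed points.

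Area contraction is also called 2-contraction (Wu et al., 2022). Applying Stokes' theorem to a surface carried by the flow, as we do in Lemma 1, is the idea behind the criteria of Smith (1986) and Li & Muldowney (1995). The preprint arXiv:2612.39751 uses it for best-response dynamics in games. Our treatment of Markovian noise uses the Poisson equation (Benveniste et al., 1990), and the level-set argument in Theorem 1(b) is standard (cf. Benaïm, 1999).

Our results have limits. We do not settle the case $\eta=\gamma^2L^2/8$, and we do not prove convergence to a single point when $\mathcal W$ contains a continuum. Like the assumptions of ZYW, Assumption 2.1 excludes $\varepsilon$-greedy behavior. We do not analyze their Gradient $Q$-learning algorithm.

## 8. Conclusion

We showed that $\gamma^2L^2/8$ is the exact worst-case ridge threshold for linear $Q$-learning with a target network under a fixed behavior policy. We extended the guarantee to changing behavior policies, including problems in which the expected update is not a contraction. The exact threshold as a joint function of $\gamma$ and $\ell$ remains open.

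## A. Convergence of Target Networks

We begin with a function that increases along the updates, up to their errors.

**Lemma 1.** *Let $\Phi:B(c)\to B(c)$ be Lipschitz, with $\|\nabla\Phi\|_{(2)}\le2\rho<2$ almost everywhere. Put $F(\theta)=\Phi(\theta)-\theta$ and $M=1/(1-\rho)$. There is a $2cM$-Lipschitz function $V:B(c)\to\mathbb R$ such that*
$$V(\theta+\beta g)-V(\theta)\ge\beta\big(\tfrac12\|g\|^2-M^2\|g-F(\theta)\|^2\big) \tag{6}$$
*whenever $\theta,\theta+\beta g\in B(c)$ and $0<\beta\le1/(12M)$.*

*Proof.* Note that $F$ is $3$-Lipschitz and $\|F\|\le2c$. Suppose first that $\Phi$ is smooth on a neighborhood of $B(c)$. Since $\langle\theta,F(\theta)\rangle\le0$ on the boundary, the flow $\varphi_t$ of $F$ maps $B(c)$ into itself for $t\ge0$. Write $J=\nabla F$, $S=J-J^\top$, and $Y_t=\nabla\varphi_t(\theta)$. Then
$$\dot Y_t=J(\varphi_t\theta)Y_t,\qquad F(\varphi_t\theta)=Y_tF(\theta).$$

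*Step 1: areas shrink.* For orthonormal $u_1,u_2$, (1) gives
$$u_1^\top Ju_1+u_2^\top Ju_2\le-2(1-\rho),\qquad |u_1^\top Su_2|\le2\rho .$$
Let $u,v$ be linearly independent, and take $u_1,u_2$ to span the same plane as $Y_tu,Y_tv$. The first expression is then the logarithmic derivative of the area of the parallelogram with sides $Y_tu,Y_tv$. The second inequality bounds $|(Y_tu)^\top S\,Y_tv|$ by $2\rho$ times that area. Hence the skew-symmetric matrix $S_t(\theta)\doteq Y_t^\top S(\varphi_t\theta)Y_t$ satisfies
$$\|S_t(\theta)\|\le2\rho e^{-2(1-\rho)t}. \tag{7}$$
This also holds for $K=1$, where $S=0$. Thus $\Omega\doteq\int_0^\infty S_t\,dt$ is continuous and skew-symmetric, and $\|I+\Omega\|\le1+\rho/(1-\rho)=M$.

*Step 2: $(I+\Omega)F$ is a gradient.* Let $a_t(\theta)\doteq Y_t^\top F(\varphi_t\theta)$. With $J$ evaluated at $\varphi_t\theta$,
$$\partial_ta_t=Y_t^\top(J^\top+J)F(\varphi_t\theta)=\nabla_\theta\|F(\varphi_t\theta)\|^2+S_t(\theta)F(\theta).$$
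So $a_T$ differs from $F+\int_0^TS_tF\,dt$ by a gradient. The second derivatives of $\varphi_T$ contribute a symmetric matrix to $\nabla a_T$, so $\nabla a_T-(\nabla a_T)^\top=S_T$. By Stokes' theorem and (7), the circulation of $a_T$ around any triangle in $B(c)$ tends to zero as $T\to\infty$.

The uniform limit $(I+\Omega)F$ of $F+\int_0^TS_tF\,dt$ therefore has zero circulation around every triangle. Let $V(\theta)$ be its line integral from $0$ to $\theta$. Then $\nabla V=(I+\Omega)F$, which has norm at most $2cM$.

*Step 3: the inequality.* Let $\theta'$ lie on the segment from $\theta$ to $\theta+\beta g$. Skew-symmetry gives
$$\begin{aligned}
\langle\nabla V(\theta'),g\rangle&=\|g\|^2+\langle(I+\Omega(\theta'))(F(\theta')-g),g\rangle\\
&\ge\|g\|^2-M\|g\|\big(\|F(\theta)-g\|+3\beta\|g\|\big)\\
&\ge\tfrac12\|g\|^2-M^2\|F(\theta)-g\|^2 .
\end{aligned}$$
Integrating along the segment proves (6).

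*Step 4: Lipschitz maps.* Let $k$ be a smooth probability density with compact support in the interior of $B(c)$. For $h\in(0,1)$, put
$$\Phi_h(\theta)\doteq\int\Phi((1-h)\theta+hu)k(u)\,du.$$
This map is smooth near $B(c)$ and sends $B(c)$ into itself. It satisfies $\|\nabla\Phi_h\|_{(2)}\le2\rho$ by convexity of the norm, and it tends uniformly to $\Phi$ as $h\to0$. The corresponding functions $V_h$ vanish at $0$ and are $2cM$-Lipschitz. By the Arzelà–Ascoli theorem, a subsequence converges uniformly, and (6) passes to the limit. ∎

### A.1. Proof of Theorem 1

Since $\Gamma$ is nonexpansive, $\|\nabla\Phi\,u\|\le\|\nabla w^*u\|$ for all $u$ wherever both maps are differentiable, which is almost everywhere. Each singular value of $\nabla\Phi$ is thus at most the corresponding one of $\nabla w^*$, and Lemma 1 applies. Also, $\|g_t-F(\theta_t)\|\le\|\epsilon_t\|$. Hence, for large $t$,
$$V(\theta_{t+1})-V(\theta_t)\ge\beta_t\big(\tfrac12\|g_t\|^2-M^2\|\epsilon_t\|^2\big). \tag{8}$$
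The oscillation of $V$ is at most $4c^2M$, so summing proves (a).

For (b), we first show that $V(\theta_t)$ converges. If $\sum_t\beta_t\|\epsilon_t\|^2<\infty$, then $V(\theta_t)+M^2\sum_{k<t}\beta_k\|\epsilon_k\|^2$ is bounded and eventually nondecreasing, which suffices.

Suppose instead that the fixed points are countable and $V(\theta_t)$ does not converge. Choose $b$ strictly between its lower and upper limits, such that $V\ne b$ at every fixed point. By compactness, there is $\delta>0$ with $\|F\|\ge\delta$ on $\{|V-b|\le\delta\}$. For large $t$, each step changes $V$ by less than $\delta$, and by (8) each step from this set increases $V$. Thus $V(\theta_t)$ crosses $b$ downward only finitely often, a contradiction.

Now suppose that $\|F(\theta_t)\|\ge2\delta>0$ for infinitely many $t$. For a large such $t$, let $n$ be the first index with $\sum_{k=t}^{n-1}\beta_k>\delta/(6c)$. Since $\|g_k\|\le2c$ and $F$ is $3$-Lipschitz, $\|F(\theta_k)\|\ge\delta$ for $t\le k<n$. As $\epsilon_k\to0$, (8) gives $V(\theta_n)-V(\theta_t)\ge\delta^3/(24c)$. This contradicts the convergence of $V(\theta_t)$, so $F(\theta_t)\to0$.

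A bounded sequence with vanishing increments has a connected set of limit points. If that set is countable, it is a single point. ∎

### A.2. Proof of Theorems 2 and 3

The argument applies to both choices of $v_\theta$. The convergence claim of Theorem 2 is the case $\ell=0$. By Lemmas 2 and 3, the iterates are bounded and $\epsilon_t\to0$ almost surely. Fix a sample path on which the conclusions of Lemma 3(a) hold.

*Verifying the assumptions of Theorem 1.* Put
$$q(c)\doteq\min\{R,(r_{\max}+\gamma Lc)/(2\sqrt\eta)\}.$$
Lemma 4 gives $\|\Phi(\theta)\|\le q(\|\theta\|)$. Assumption 5.1 gives $\bar R<\infty$, and $q(c)<c$ for all $c>\bar R$.

Let $b=\limsup_t\|\theta_t\|$. Since (3) is an averaging step and $\sum_t\beta_t=\infty$,
$$b\le\limsup_t\|\Gamma(w_t)\|\le q(b).$$
Hence $b\le\bar R$. Choose $c>\bar R$ close enough to $\bar R$ that $\rho\doteq\gamma L/\sqrt{8\eta}+\kappa(c)<1$. Since $q(b)\le q(c)<c$, Assumption 3.2 holds. Lemma 4 gives Assumption 3.3.

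*Controlling the tracking error.* Let $E_{m,n}\doteq\sum_{t=m}^n\beta_t\|g_t\|^2$. For large $t$, we have $\beta_t\le\alpha_t$. Theorem 1(a) and Lemma 3(a) therefore give, for large $m$,
$$E_{m,n}\le8c^2M+2M^2C\Big(1+Z+E_{m,n}\sup_{t\ge m}\frac{\beta_t}{\alpha_t}\Big).$$
Choose $m$ so that the coefficient of $E_{m,n}$ on the right is at most $1/2$. Letting $n\to\infty$ gives $\sum_t\beta_t\|g_t\|^2<\infty$. Lemma 3(a) then gives $\sum_t\beta_t\|\epsilon_t\|^2<\infty$, and Theorem 1(b) gives $F(\theta_t)\to0$. Since $\|g_t-F(\theta_t)\|\le\|\epsilon_t\|$, all parts of (4) follow.

*Counting fixed points.* Lemma 5 proves Theorem 3(a), and Lemma 6 proves the finiteness claim of Theorem 2.

For Theorem 3(b), each $w\in\mathcal W$ also belongs to the corresponding set for the evaluation of a deterministic policy that is greedy for $w$. There are finitely many deterministic policies, and $A_\pi+\eta I$ is singular for finitely many $\eta$. Lemma 6 gives the claim.

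Under the condition of Theorem 3(c), Lemma 4 makes $\Phi$ a contraction of $B(c)$ for some $c>\bar R$. Every fixed point of $\Phi$ satisfies $\|\theta\|\le q(\|\theta\|)$ and so lies in this ball. Finally, $\Gamma$ and $w^*$ are inverse bijections between $\mathcal W$ and the fixed points of $\Phi$. ∎

### A.3. Proof of Corollary 1

Let $s=2\sqrt\eta/L$, so that $s>\gamma\ge1/2$. Then $\gamma L/\sqrt{8\eta}<1/\sqrt2$, and
$$\kappa(R_*)=\frac{\ell Lr_{\max}}{\eta}\cdot\frac{s+1}{s-\gamma}=\frac{\ell Lr_{\max}}{\eta-\gamma^2L^2/4}\cdot\frac{(s+1)(s+\gamma)}{s^2}<\frac6{21}.$$
Since $1/\sqrt2+6/21<1$, Theorem 3 applies.

By Lemma 4, every point of $\mathcal W$ and every regularized TD fixed point satisfies $\|w\|\le(r_{\max}+\gamma L\|w\|)/(2\sqrt\eta)$. Hence $\|w\|\le R_*\le R$, and the two sets coincide. ∎

## B. Convergence of Main Networks

This section uses Assumptions 2.1, 3.1, 3.4, and 5.1, but not (5).

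For Algorithm 1, put $z_t=w_t$, $\phi=x$, and $E=I$. For Algorithm 2, put $z_t=(w_t,\bar r_t)$, $\phi=(x,1)$, and $E=\operatorname{diag}(I,0)$. For a transition $o=(s,a,s')$, define
$$G(o)\doteq\phi(s,a)\phi(s,a)^\top+\eta E,\qquad h_\theta(o)\doteq(r(s,a)+\gamma v_\theta(s'))\phi(s,a).$$
With $O_t=(S_t,A_t,S_{t+1})$, both algorithms read
$$z_{t+1}=z_t+\alpha_t\big(h_{\theta_t}(O_t)-G(O_t)z_t\big).$$
Each of the finitely many matrices $G(o)$ is positive definite. So $\lambda I\preceq G(o)\preceq\Lambda I$ for some $\lambda>0$ and $\Lambda\ge\eta$.

We discard finitely many steps and condition on their finitely many possible histories. We may thus assume $\beta_t\le\alpha_t\le\min\{1,1/(2\Lambda)\}$. Below, $C$ denotes a deterministic constant that may change between lines. For given initial weights, it can be chosen uniformly over shifts of the learning rates.

**Lemma 2.** $\sup_t(\|z_t\|+\|\theta_t\|)\le C$.

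*Proof.* If $R<\infty$, then $\|\theta_t\|\le\max\{R,\|\theta_0\|\}$. Hence $\|z_{t+1}\|\le(1-\lambda\alpha_t)\|z_t\|+C\alpha_t$, which gives the claim.

If $R=\infty$, let $m_t=\max\{\|w_t\|,\|\theta_t\|,R_*,1\}$. The inequality $(y-f)f\le y^2/4$ gives
$$\delta_t\,x_t^\top w_t\le(r_{\max}+\gamma Lm_t)^2/4\le\eta m_t^2.$$
Therefore
$$\|w_{t+1}\|^2\le(1-2\eta\alpha_t)\|w_t\|^2+2\eta\alpha_tm_t^2+C\alpha_t^2m_t^2\le(1+C\alpha_t^2)m_t^2 .$$
Also $\|\theta_{t+1}\|\le m_t$. Thus $m_{t+1}^2\le(1+C\alpha_t^2)m_t^2$, and $\sum_t\alpha_t^2<\infty$ completes the proof. ∎

Given the history up to $O_t$, the next transition has law $\mathcal P_{\theta_t}(O_t,\cdot)$. The kernel $\mathcal P_\theta$ is Lipschitz in $\theta$ and irreducible on the transitions with $p(s'|s,a)>0$. Its stationary law is $\nu_\theta(o)=d_\theta(s,a)p(s'|s,a)$.

Let $z^*(\theta)\doteq(\mathbb E_{\nu_\theta}G)^{-1}\mathbb E_{\nu_\theta}h_\theta$. This function is locally Lipschitz, and its first $K$ coordinates are $w^*(\theta)$. For Algorithm 2, its last coordinate is $d_\theta^\top(r+Pv_\theta-Xw^*(\theta))$. Put $e_t\doteq z_t-z^*(\theta_t)$, so that $\|\epsilon_t\|\le\|e_t\|$.

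**Lemma 3.** *(a) Almost surely, $e_t\to0$, and there is a finite random variable $Z$ such that for all $m\le n$,*
$$\sum_{t=m}^n\alpha_t\|e_t\|^2\le C\Big(1+Z+\sum_{t=m}^n\frac{\beta_t^2}{\alpha_t}\|g_t\|^2\Big).$$

*(b) If $e_0=0$ and the learning rates are shifted by $T$, then $\sup_t\|e_t\|\to0$ in probability as $T\to\infty$.*

*Proof.* The function $n_\theta(o)\doteq h_\theta(o)-G(o)z^*(\theta)$ has mean zero under $\nu_\theta$, and
$$e_{t+1}=e_t+\alpha_t\big(n_{\theta_t}(O_t)-G(O_t)e_t\big)-\big(z^*(\theta_{t+1})-z^*(\theta_t)\big).$$
By Lemma 2, the last difference has norm at most $C\beta_t\|g_t\|$, and $\|e_{t+1}-e_t\|\le C\alpha_t$. Expanding the square and applying Young's inequality gives
$$\|e_{t+1}\|^2\le(1-\lambda\alpha_t)\|e_t\|^2+C\frac{\beta_t^2}{\alpha_t}\|g_t\|^2+\xi_t, \tag{9}$$
where $\xi_t\doteq2\alpha_t\langle e_t,n_{\theta_t}(O_t)\rangle+C\alpha_t^2$.

The function $\hat n_\theta\doteq(I-\mathcal P_\theta+\mathbf 1\nu_\theta^\top)^{-1}n_\theta$ solves $\hat n_\theta-\mathcal P_\theta\hat n_\theta=n_\theta$. The inverse exists by irreducibility, so $\hat n_\theta$ is bounded and Lipschitz on bounded sets of $\theta$. With $\psi_t(o)\doteq\langle e_t,\hat n_{\theta_t}(o)\rangle$,
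$$\begin{aligned}
\langle e_t,n_{\theta_t}(O_t)\rangle={}&[\psi_t(O_{t+1})-(\mathcal P_{\theta_t}\psi_t)(O_t)]\\
&+[\psi_t(O_t)-\psi_{t+1}(O_{t+1})]+[\psi_{t+1}(O_{t+1})-\psi_t(O_{t+1})].
\end{aligned}$$
Multiply by $\alpha_t$ and sum. The first bracket gives a martingale with variance at most $Ca^2$, where $a^2\doteq\sum_t\alpha_t^2$. By summation by parts and monotonicity of $\alpha_t$, the second gives a convergent series with partial sums bounded by $C\alpha_0$. The third bracket is at most $C\alpha_t$ in absolute value.

Thus the tails $\Xi_t\doteq\sum_{k\ge t}\xi_k$ exist and tend to zero almost surely. By Doob's inequality, $Z\doteq\sup_t|\Xi_t|$ satisfies $\mathbb EZ\le C(a+a^2)$. Summing (9) proves the inequality in (a).

Next, put $u_t\doteq\|e_t\|^2+\Xi_t$. From (9),
$$u_{t+1}\le(1-\lambda\alpha_t)u_t+\lambda\alpha_t\big(C(\beta_t/\alpha_t)^2+\Xi_t\big).$$
Since $\sum_t\alpha_t=\infty$, we get $\limsup_tu_t\le0$, so $e_t\to0$. If $e_0=0$, the same recursion gives
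$$\sup_t\|e_t\|^2\le C\sup_t(\beta_t/\alpha_t)^2+2Z.$$
Under the shift, both $a$ and $\sup_t\beta_t/\alpha_t$ tend to zero, which proves (b). ∎

## C. Technical Lemmas

**Lemma 4.** *The map (2) is locally Lipschitz, and $\|w^*(\theta)\|\le(r_{\max}+\gamma L\|\theta\|)/(2\sqrt\eta)$. Almost everywhere in $B(c)$,*
$$\|\nabla w^*\|_{(2)}\le2\Big(\frac{\gamma L}{\sqrt{8\eta}}+\kappa(c)\Big),\qquad\|\nabla w^*\|\le\frac{\gamma L}{2\sqrt\eta}+\kappa(c).$$

*Proof.* Let $H=X_\theta^\top D_\theta X_\theta+\eta I$ and $U=H^{-1}X_\theta^\top D_\theta^{1/2}$. Local Lipschitz continuity follows from (2), since $\|H^{-1}\|\le1/\eta$. The singular values of $U$ have the form $\sigma/(\sigma^2+\eta)$, so $\|U\|\le1/(2\sqrt\eta)$. With $y=r+\gamma Pv_\theta$, we have $w^*=UD_\theta^{1/2}y$ and
$$\|D_\theta^{1/2}y\|\le\|y\|_\infty\le r_{\max}+\gamma L\|\theta\|.$$
This proves the norm bound.

Let $\delta=y-b\mathbf 1-Xw^*$, where $b=0$ in the discounted setting and $b=d_\theta^\top(y-Xw^*)$ in the average-reward setting. Then $X^\top D_\theta\delta=\eta w^*$. Differentiate this identity at a point where $d_\theta$ and $v_\theta$ are differentiable. In the average-reward setting, subtract $X^\top d_\theta$ times the derivative of $d_\theta^\top\delta=0$, and use $X_\theta^\top D_\theta\mathbf 1=0$. In both settings, the result is
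$$\nabla w^*=\gamma UD_\theta^{1/2}P\,\nabla v_\theta+H^{-1}X_\theta^\top\operatorname{diag}(\delta)\nabla d_\theta. \tag{10}$$

Every row of $P\nabla v_\theta$ has norm at most $L$, and the entries of $d_\theta$ sum to one. Therefore
$$\|D_\theta^{1/2}P\nabla v_\theta\|_F\le L.$$
The first term of (10) thus has Frobenius norm at most $\gamma L/(2\sqrt\eta)$.

For the second term, $\|\nabla d_\theta\,u\|_1\le\ell\|u\|$ for all $u$. In the discounted setting, the rows of $X_\theta$ have norm at most $L$, and
$$\|\delta\|_\infty\le(r_{\max}+\gamma Lc)\big(1+L/(2\sqrt\eta)\big).$$
Centering at most doubles each of these two bounds. The second term therefore has spectral norm at most $\kappa(c)$. Applying (1) completes the proof. ∎

**Lemma 5.** *Under Assumptions 2.1 and 5.1, $\mathcal W$ is finite for almost every reward function.*

*Proof.* Lemma 4 shows that $\mathcal W$ is bounded for every $r$. The row space $\mathcal H$ of $X_\theta$ does not depend on $\theta$: it is spanned by the features, or by their differences. It contains the range of $w^*$, and $C_\theta\doteq X_\theta^\top D_\theta X_\theta$ is invertible on it. We may assume $\mathcal H\ne\{0\}$.

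Fix $r$, with its map $w^*$, and let $a\in\mathcal H$. By (2), a point $w\in\mathcal H$ belongs to the set $\mathcal W$ for the reward $r+Xa$ exactly when
$$a=\Psi(w)\doteq C_{\Gamma(w)}^{-1}(C_{\Gamma(w)}+\eta I)\big(w-w^*(\Gamma(w))\big).$$
The map $\Psi:\mathcal H\to\mathcal H$ is locally Lipschitz. For every ball $B\subset\mathcal H$, the area formula (Evans & Gariepy, 1992, Section 3.3) gives
$$\int_{\mathcal H}\#\big(B\cap\Psi^{-1}(a)\big)\,da=\int_B|\det\nabla\Psi|<\infty.$$
Hence $\mathcal W$ is finite for almost every $a$.

The set $\mathcal N$ of rewards with infinite $\mathcal W$ is Borel, since for each $n$ the rewards with at least $n$ solutions form a $\sigma$-compact set. We have shown that $\int\mathbb I_{\mathcal N}(r+Xa)\,da=0$ for every $r$. Integrating over $r$ and using Tonelli's theorem and translation invariance shows that $\mathcal N$ is null. ∎

**Lemma 6.** *For policy evaluation with a fixed behavior policy and $\eta>\gamma^2L^2/8$, the set $\mathcal W$ is finite if $A_\pi+\eta I$ is invertible.*

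*Proof.* Here $w^*(\theta)=N\theta+b$ is affine, and $I-N=H^{-1}(A_\pi+\eta I)$ is invertible. So $\Phi$ has at most one fixed point in the interior of $B(R)$. A fixed point on the boundary satisfies $(sI-N)\theta=b$ and $\|\theta\|=R$ for some $s\ge1$.

If $s$ is not an eigenvalue of $N$, then it determines $\theta$ and solves $\|(sI-N)^{-1}b\|^2=R^2$. The left side is rational in $s$ and vanishes at infinity, so there are finitely many solutions.

If $s\ge1$ is an eigenvalue, its eigenspace is a line, since $\|N\|_{(2)}<2$ by Lemma 4. The solutions $\theta$ then lie on a line, which meets the sphere at most twice. ∎

## D. Counterexample Details

We first give a criterion for failure. Write $\theta=(y,\zeta)\in\mathbb R^2\times\mathbb R$, and use subscripts for the corresponding components of maps.

**Lemma 7.** *Suppose that every fixed point of $\Phi$ has $y=0$. Suppose also that for some $\omega,y_0,\zeta_0>0$, on $B(R)$,*
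$$\Phi_\zeta\ge2\zeta_0,\qquad\langle y,\Phi_y-y\rangle\ge\omega\|y\|^2\ \text{ whenever }\|y\|\le y_0,\ \zeta\ge\zeta_0 .$$
*Then the algorithm fails. The same holds for $K=2$, with all conditions on $\zeta$ dropped.*

*Proof.* We may assume $y_0\le R$. Since $\zeta_0\le R/2$, the set
$$\mathcal U\doteq\{\theta\in B(R):\zeta\ge\zeta_0,\ \|y\|\ge y_0/2\}$$
is nonempty. Start at $\theta_0\in\mathcal U$ with $e_0=0$. For a large shift $T$, Lemma 2 gives $\beta_t\|g_t\|\le y_0/2$ for all $t$. By Lemma 3(b), with probability tending to one,
$$\sup_t\|\epsilon_t\|\le\min\{\zeta_0,\omega y_0/2\}.$$

On this event, consider a step from $(y,\zeta)\in\mathcal U$ to $(y',\zeta')$. It stays in $B(R)$, and $\zeta'\ge\zeta_0$ because $\Gamma(w_t)_\zeta\ge\zeta_0$. If $\|y\|\ge y_0$, then $\|y'\|\ge y_0/2$. Otherwise,
$$\langle y,y'-y\rangle\ge\beta_t\big(\omega\|y\|^2-\|\epsilon_t\|\|y\|\big)\ge0,$$
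so $\|y'\|\ge\|y\|$. Hence $\theta_t$ stays in $\mathcal U$, at distance at least $y_0/2$ from every fixed point.

If $\theta_t$ had a limit $\theta$, then $g_t\to F(\theta)$ by Lemma 3(a). Since $\sum_t\beta_t=\infty$, this would force $F(\theta)=0$, a contradiction. ∎

### D.1. Proof of Theorem 4(a)

Put $a=\sqrt{2\eta}$ and $b=\eta/(6L)$, so that $a^2+b^2<L^2$. For $\varepsilon\in(0,1)$, let
$$k\doteq\frac{\gamma(1-\varepsilon)aL}{(1-\varepsilon)a^2+\varepsilon L^2+2\eta}.$$
As $\varepsilon\to0$, $k$ tends to $\gamma L/\sqrt{8\eta}>1$. Fix $\varepsilon$ and an integer $n\ge4$ such that $k\cos\psi>1$, where $\psi=2\pi/n$. Let $u_j=(\cos j\psi,\sin j\psi)$, and let $Q$ be the rotation by $\psi$.

The states are $\mathbb Z_n$ and the actions are $\mathbb Z_n\cup\{*\}$. In state $s$, the problem is as follows.

| Action | Behavior probability | Feature | Reward | Next state |
|---|---|---|---|---|
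| $j\in\mathbb Z_n$ | $(1-\varepsilon)/n$ | $(aQu_j,\,-b)$ | $-2LR$ | $j$ |
| $*$ | $\varepsilon$ | $(Lu_s,\,0)$ | $0$ | uniform |

The chain is irreducible and aperiodic, its stationary state distribution is uniform, and $X$ has rank three. For evaluation, the target policy always selects $*$, so $v_\theta(s)=Lu_s^\top y$. For control,
$$v_\theta(s)=\max\{Lu_s^\top y,\,h\},\qquad h\doteq a\max_ju_j^\top y-b\zeta .$$

*The regression map.* Since $\sum_ju_j=0$ and $\frac1n\sum_ju_ju_j^\top=I/2$, the matrix inverted in (2) is diagonal. In both reward settings,
$$w^*_y(\theta)=kQN(\theta),\qquad N(\theta)\doteq\frac2{nL}\sum_jv_\theta(j)u_j .$$
Let $\bar v=\frac1n\sum_jv_\theta(j)$. In the discounted and average-reward settings respectively,
$$w^*_\zeta(\theta)=\frac{(1-\varepsilon)b(2LR-\gamma\bar v)}{(1-\varepsilon)b^2+\eta},\qquad w^*_\zeta(\theta)=\frac{2LR\,\varepsilon(1-\varepsilon)b}{\varepsilon(1-\varepsilon)b^2+\eta}.$$
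On $B(R)$ we have $|\bar v|\le LR$, so $0<w_\zeta^*\le3bLR/\eta=R/2$. By compactness, $\Phi_\zeta\ge2\zeta_0$ on $B(R)$ for some $\zeta_0>0$.

*The fixed point is unique.* The symmetry axes of the polygon $\{u_j\}$ divide the plane into sectors of angle $\psi/2$. We claim that $N(\theta)$ lies in each closed sector that contains $y$.

Let $m$ be a unit normal to a symmetry axis with $m^\top y\ge0$, and pair each vertex $u_j$ with its mirror image $u_{j'}$. The pair contributes a positive multiple of $(m^\top u_j)(v_\theta(j)-v_\theta(j'))$ to $m^\top N$. For fixed $\theta$, the value $v_\theta(j)$ is a nondecreasing function of $u_j^\top y$, and
$$(u_j-u_{j'})^\top y=2(m^\top u_j)(m^\top y).$$
So each contribution is nonnegative, and $m^\top N\ge0$. This proves the claim.

Consequently, for $y\ne0$, the vector $QN(\theta)$ is either zero or makes an angle between $\psi/2$ and $3\psi/2$ with $y$. Since $\Phi_y$ is a positive multiple of $QN$, every fixed point has $y=0$. It also has $\zeta>0$, so $v_\theta=0$ and $w^*(\theta)=w^*(0)$. The only fixed point is therefore $(0,w^*_\zeta(0))$. It lies inside $B(R)$ and is a regularized TD fixed point.

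*The fixed point repels.* Let $y_0=\min\{b\zeta_0/(L+a),R/(2k)\}$, and suppose that $\|y\|\le y_0$ and $\zeta\ge\zeta_0$. Then $h\le-L\|y\|$, so $N(\theta)=y$ for both evaluation and control. Also $\|w^*(\theta)\|\le k\|y\|+R/2\le R$, so the projection is inactive. Thus $\Phi_y=kQy$ and
$$\langle y,\Phi_y-y\rangle=(k\cos\psi-1)\|y\|^2.$$
Lemma 7 applies. ∎

### D.2. Proof of Theorem 4(b)

Take one state and two actions with scalar features $\sqrt\eta$ and $L$, selected with probabilities $1-\varepsilon$ and $\varepsilon$. For a constant reward $r$,
$$w^*(\theta)=m\big(r+\gamma\max\{\sqrt\eta\,\theta,L\theta\}\big),\qquad m=\frac{(1-\varepsilon)\sqrt\eta+\varepsilon L}{(1-\varepsilon)\eta+\varepsilon L^2+\eta}.$$
As $\varepsilon\to0$, $m\to1/(2\sqrt\eta)$. So $\gamma m\sqrt\eta<1<\gamma mL$ for small $\varepsilon$. If $r=1$, then $w^*(\theta)>\theta$ for every $\theta$. If $r=0$, then both $0$ and $R$ are fixed points of $\Phi$. ∎

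### D.3. Proof of Theorem 4(c)

Take one state and four actions $u\in\{(\pm1,0),(0,\pm1)\}$, with features $Lu$ and reward $r_{\max}$. Let $Q$ be the rotation by $\pi/4$, and let $q(\theta)$ be the projection of $\sqrt2\,\ell\theta$ onto $B(1/2)$. Define
$$\mu_\theta(u)\doteq\tfrac14\big(1+u^\top Qq(\theta)\big).$$
These probabilities are at least $1/8$, and
$$\|d_\theta-d_{\theta'}\|_1=\tfrac12\|Q(q(\theta)-q(\theta'))\|_1\le\ell\|\theta-\theta'\|.$$
Since $X^\top D_\theta X=L^2I/2$ and $X^\top d_\theta=LQq(\theta)/2$,
$$w^*(\theta)=\frac{L(r_{\max}+\gamma L\|\theta\|_\infty)}{L^2+2\eta}\,Qq(\theta).$$
For $\theta\ne0$, this is a positive multiple of $Q\theta$, so $0$ is the only fixed point of $\Phi$. Near $0$, both projections are inactive and
$$\langle\theta,\Phi(\theta)\rangle\ge\frac{\ell Lr_{\max}}{L^2+2\eta}\|\theta\|^2.$$
The coefficient exceeds one, so Lemma 7 applies with $K=2$. ∎

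### D.4. Proof of Theorem 4(d)

Put $a=\gamma/2$ and $b=(1-a)^2$. Take one state and two actions. The first has feature $a$ and reward $1$. The second has feature $1$ and reward $0$, and is selected with probability $q(\theta)$. For $\theta>0$, we have $v_\theta=\theta$, and the regularized TD equation is
$$0=(1-q)(a+a^2\theta)-q(1-\gamma)\theta-\eta\theta=a-\xi\theta-q\,(a+b\theta).$$
Define $q(\theta)=(a-\xi\theta)/(a+b\theta)$ on $I=[a/(3\xi),2a/(3\xi)]$, and extend it continuously by constants. Then $0<q<1$, and every point of $I$ is a regularized TD fixed point. On $I$,
$$|q'(\theta)|=\frac{a(\xi+b)}{(a+b\theta)^2}\le\frac{9(\xi+b)}{ab^2}\,\xi^2 .$$
Hence Assumption 2.1 holds with $\ell=2\sup|q'|=O(\xi^2)$. ∎
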